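# OPTIMAL OPEN LOOP SCHEDULES FOR ANALYTIC SENSORS HAVE FINITELY MANY PHASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Tenney's continuous time, finite horizon problem of scheduling sensors, open loop, to separate several hypotheses. His structure theorem concerns "primary" sensors. We prove a structure theorem for every finite set of sensors whose clarification coefficients are analytic in time: there is an optimal schedule with finitely many phases, each an analytic mixture of a fixed set of sensors. No rank or genericity condition is needed, and the control polytope may degenerate as it moves. For stationary sensors we give a necessary and sufficient condition for the myopic rule to be optimal for all weights and horizons, and we show that being primary is not sufficient. For every stationary sensor set, the myopic rule costs less than 1.84 times the open loop optimum.

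## I. Introduction

**The problem:** An observer must divide its time among M sensors in order to decide between several hypotheses. Tenney [1] measured the remaining uncertainty by a weighted sum of terms $\sqrt{\pi_k\pi_l}$ in the posterior probabilities, called the obscurity. He showed that minimizing its expected time integral over open loop schedules is a deterministic control problem. We ask what the solution looks like, and how much is lost by the myopic rule, which always reduces the expected obscurity at the greatest current rate.

**Applications:** The model covers surveillance, search and nondestructive testing. The general numerical method proposed in [1] records a schedule by its switch times and mixtures. Such a description is finite only if the switch times do not accumulate, a question not addressed there.

**Perspective:** The structure theory of [1] culminates in its Theorem 10. Read in forward time, it says that a primary sensor is used only if it is a best myopic choice at the terminal time. Here "primary" is a condition on pairs of adjacent sensors. Optimality of the myopic rule is deduced when all sensors are stationary and primary. The behavior of the remaining sensors is left largely open.

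Switch times can accumulate even in convex analytic problems, as Fuller showed [2]. With a triangle of controls and second order singular arcs, the switching can be chaotic [3]. The singular arcs here are of first order. For a single control, accumulation is excluded where certain Lie brackets do not vanish [4, Theorem 17]. The closest work we know for several controls is Lokutsievskii's description [5] of trajectories near a first order singular arc, with controls in a fixed polyhedron. A theorem for all analytic sensors must also handle ties of arbitrarily high order, and a moving polytope whose faces may collapse at the time under study.

Plans that are best at every time are classical in search theory [6]. For Gaussian estimation, Liang, Mu and Syrgkanis [7] give sufficient conditions for such plans, in which sources are added and never dropped. Our criterion is an exponential counterpart of the positive cone condition of [8] and of the face condition in [9]. Greedy rules for min-sum covering have approximation factor 4 [10, 11].

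We prove three results.

- For analytic sensors, there is an optimal schedule with finitely many analytic phases (Theorem 2). This fails for $C^\infty$ sensors.
- For stationary sensors, the conclusion of [1, Theorem 10] holds for all sensors, weights and horizons exactly when a condition on the faces of the control polytope holds. The same condition characterizes optimality of the myopic rule (Theorem 3). Three primary sensors can violate it, so that theorem needs correction.
- For all stationary sensors, the myopic rule is within a factor $e^{17/28}<1.84$ of the open loop optimum (Theorem 4).

**Overview:** Section II states the problem. Section III proves Theorem 2 by magnifying the solution near an arbitrary time, at every order. It borrows the idea of a scale invariant energy from obstacle problems [12], and a limit set argument from dynamical systems [13]. Section IV treats the myopic rule, and Section V gives examples. The appendix proves a compactness lemma.

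## II. Problem Statement

**Sensors:** The obscurity has N terms. Sensor j has a continuous vector $a_j(t)\in[0,\infty)^N$ of *clarification coefficients*. Its i-th entry is the exponential rate at which that sensor reduces the expectation of term i. Sensors are *stationary* if these vectors are constant, and *analytic* if they are real analytic on a neighborhood of $[0,T]$. Put

$$P(t)=\operatorname{conv}\{a_1(t),\dots,a_M(t)\},\qquad h_t(z)=\max_j\langle z,a_j(t)\rangle .$$

The subdifferential $\partial h_t(z)$ is the face of the control polytope $P(t)$ on which $\langle z,\cdot\rangle$ is largest.

**Cost:** A schedule is a measurable probability vector $u(t)$ on the sensors. Let $w_i>0$ be the weighted prior value of term i, which is $b_ic_i$ in [1]. Define

$$v=\sum_j u_ja_j,\qquad x(t)=\int_0^t v,\qquad q_i=w_ie^{-x_i},\qquad z(t)=\int_t^Tq .$$

The problem (52)–(53) of [1], integrated and written in forward time, is to minimize

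$$J=\int_0^TV(t)\,dt,\qquad V=\sum_iq_i. \tag{1}$$

The necessity in the next theorem is [1, Theorem 5]. The rest is a routine consequence of convexity.

**Theorem 1:** Optimal schedules exist, and all have the same trajectory x. A schedule is optimal if and only if

$$v(t)\in\partial h_t(z(t))\quad\text{a.e.} \tag{2}$$

**Proof:** The schedules form a weakly compact convex subset of $L^2$, on which J is weakly continuous. Also J is strictly convex in x. Its derivative toward another schedule is $-\int\langle q,\tilde x-x\rangle=-\int\langle z,\tilde v-v\rangle$. This is nonnegative for every $\tilde v$ exactly when (2) holds. □

Call sensor j *active* at t if it attains $h_t(z(t))$.

We will use the following chain rule. If $\Phi$ is convex, $Y$ and $\Phi\circ Y$ are Lipschitz, and $F\in\partial\Phi(Y)$ a.e., then

$$(\Phi\circ Y)'=\langle F,Y'\rangle\quad\text{a.e.} \tag{3}$$

Indeed, $\Phi(Y(\cdot))-\langle F(s),Y(\cdot)\rangle$ has a minimum at s.

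## III. Structure of the Optimal Schedule

**Theorem 2:** Let the sensors be analytic. For every $w>0$ and every finite T, there are an optimal schedule u and a partition of $[0,T]$ into finitely many intervals such that, in the interior of each interval:

a) u agrees with a function analytic on the closed interval;

b) the set of active sensors is constant;

c) the set of sensors with $u_j>0$ is constant and has at most N members.

The proof occupies this section. A function is called *flat* if it is $O(t^n)$ as $t\downarrow0$ for every n.

**Localization:** We have $x=\Lambda(\dot z)$, where $\Lambda(p)_i=\ln(-w_i/p_i)$. Thus (2) reads

$$\frac d{dt}\Lambda(\dot z)=v\in\partial h_t(z). \tag{4}$$

Here $\dot z$ is Lipschitz, and $\Lambda$ is analytic with a positive diagonal Jacobian $\Lambda'$. Reversing time replaces $\Lambda(p)$ by $-\Lambda(-p)$ and preserves these properties. To study either side of any time, it therefore suffices to study (4) as $t\downarrow0$.

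Let $z_0$ be analytic at 0 with $\dot z_0(0)=\dot z(0)$. Set

$$y=z-z_0,\qquad v_0=\frac d{dt}\Lambda(\dot z_0),\qquad B=\int_0^1\Lambda'(\dot z_0+\theta\dot y)\,d\theta,$$

and $W_t(y)=h_t(z_0(t)+y)-\langle v_0(t),y\rangle$. Then

$$\frac d{dt}(B\dot y)\in\partial W_t(y),\qquad W_t(y)=\max_j\big(c_j(t)+\langle\beta_j(t),y\rangle\big). \tag{5}$$

The $c_j$ and $\beta_j$ are analytic, and B is Lipschitz, symmetric and positive definite. Replacing y by $B(0)^{1/2}y$ preserves this form, so we may assume $B(0)=I$.

**Definition:** A *piece* is a triple $(\Pi,p,f)$, where $\Pi$ is an orthogonal projector, $\Pi p=0$ and $\Pi f=f$. It *covers* the pairs $(y,F)$ with $(I-\Pi)y=p$ and $\Pi F=f$.

For small $t>0$, the graph of $\partial W_t$ is covered by finitely many pieces $(\Pi_S,p_S,f_S)(t)$, all meromorphic at 0. To see this, write a subgradient F at y as a convex combination of affinely independent $\beta_j$, $j\in S$, whose indices attain the maximum in (5). The family of affinely independent index sets is constant for small $t>0$, because Gram determinants are analytic. Fix $l\in S$. Let H have columns $\beta_j-\beta_l$ and d have entries $c_j-c_l$, for $j\in S\setminus\{l\}$. Since $H^Ty=-d$, the pair $(y,F)$ is covered by

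$$\Pi_S=I-H(H^TH)^{-1}H^T,\qquad p_S=-H(H^TH)^{-1}d,\qquad f_S=\Pi_S\beta_l .$$

Being bounded, $\Pi_S$ is in fact analytic at 0.

**Limits of magnified solutions:** The next lemma is proved in Appendix A. Primes on functions of s denote $d/ds$.

**Lemma 1:** On intervals exhausting $\mathbb R$, let

$$F_m:=(B_mY_m')'+\kappa B_mY_m'+D_mY_m\in\partial W^m_s(Y_m)\quad\text{a.e.} \tag{6}$$

Here $Y_m'$ and the matrices $B_m$ are locally Lipschitz, and $W^m_s(Y)$ is finite, jointly continuous and convex in Y. Suppose that, locally uniformly in s as $m\to\infty$:

i) $Y_m$ is bounded, $B_m\to I$ and $D_m\to\mu I$.

ii) The graph of $\partial W^m_s$ is covered by $C^1$ pieces $(\Pi^m_S,p^m_S,f^m_S)(s)$, with S in a fixed finite set. Each $\Pi^m_S$ tends in $C^1$ to a constant $\bar\Pi_S$. Also $|(p^m_S)'|\le C|p^m_S|$ and $|(f^m_S)'|\le C|f^m_S|$.

iii) Each piece either *escapes*, meaning $|p^m_S|+|f^m_S|\to\infty$, or *survives*, meaning that $(p^m_S,f^m_S)$ tends in $C^1$ to a constant $(\bar p_S,\bar f_S)$.

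Then, along a subsequence, $(I+\partial W^m_0)^{-1}\to(I+\partial\Phi)^{-1}$ for a closed proper convex $\Phi$, and the limits of the surviving pieces cover the graph of $\partial\Phi$. Moreover $Y_m$ converges locally uniformly to some $Y\in H^2_{\rm loc}$ satisfying, a.e.,

$$Y''+\kappa Y'+\mu Y\in\partial\Phi(Y)\cap\{\mu\bar p_S+\bar f_S:\ S\text{ survives}\}. \tag{7}$$

**Expansion to every order:** The first application gains one term of a Taylor expansion.

**Lemma 2:** Let y solve (5), and let $\alpha$ be an integer. Suppose either that $\alpha=2$ and $y=O(t^2)$, or that $\alpha\ge3$ and $y=o(t^{\alpha-1})$. Then $y(t)/t^\alpha$ converges as $t\downarrow0$.

**Proof:** Put $U(s)=e^{-\alpha s}y(e^s)$ for s below some $s_0$, and extend U continuously by a constant above $s_0$. Given $s_m\to-\infty$ and $\rho_m>0$, write $t=e^{s_m+s}$ and $Y_m(s)=U(s_m+s)/\rho_m$. Then (6) holds with

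$$\kappa=2\alpha-1,\qquad \mu=\alpha(\alpha-1),\qquad B_m(s)=B(t),\qquad D_m=\mu B_m+\alpha B_m',$$

and $W^m_s(Y)=\rho_m^{-2}t^{2-2\alpha}W_t(\rho_mt^\alpha Y)$. The pieces are

$$\Big(\Pi_S,\ \frac{p_S}{\rho_mt^\alpha},\ \frac{f_S}{\rho_mt^{\alpha-2}}\Big).$$

Each of the last two entries is either identically zero or $\rho_m^{-1}t^kg(t)$, with k an integer, g analytic and $g(0)\ne0$. As $d/ds=t\,d/dt$, condition (ii) holds, and $B_m'\to0$.

*Step 1: U is bounded.* Only $\alpha\ge3$ needs proof, and then $e^sU(s)\to0$ as $s\to-\infty$. Suppose $|U(\sigma_m)|\to\infty$. Let $s_m$ maximize $e^{-|s-\sigma_m|}|U(s)|$, and put $\rho_m=|U(s_m)|$. Then

$$\rho_m\to\infty,\quad s_m\to-\infty,\quad \rho_me^{s_m}\to0,\quad |Y_m(0)|=1,\quad |Y_m(s)|\le e^{|s|}.$$

An entry with $k\ge0$ tends to zero in $C^1$, and one with $k\le-1$ tends to infinity. Lemma 1 therefore gives a limit with $Y''+\kappa Y'+\mu Y=0$. Thus Y is a combination of $e^{-\alpha s}$ and $e^{-(\alpha-1)s}$. Since $\alpha-1\ge2$, the bound $|Y|\le e^{|s|}$ forces $Y=0$. This contradicts $|Y(0)|=1$.

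*Step 2: all limits solve the same equation.* Now take $\rho_m=1$. Condition (iii) holds, and the surviving pieces and their limits do not depend on the sequence $s_m$. For fixed $\xi$, the point $(I+\partial W^m_0)^{-1}\xi$ is a continuous function of $s_m$. By Lemma 1 it stays bounded as $s_m\to-\infty$, and its limit points lie in the finite set $\{\bar p_S+\bar\Pi_S\xi-\bar f_S\}$. Hence it converges, and a single $\Phi$ serves for all sequences.

Let $\Omega$ be the set of locally uniform limits of $U(s_m+\cdot)$ with $s_m\to-\infty$. It is closed and invariant under shifts. Its members are uniformly bounded, and by (7) so are their first two derivatives. On $\Omega$, locally uniform convergence therefore implies local $C^1$ convergence.

By (7) and closedness of $\partial\Phi$, there is a subgradient from a fixed finite set at every value taken by a member of $\Omega$. So $\Phi$ is Lipschitz on the set of these values. Since $\mu>0$, (7) also shows that $\Omega$ contains only finitely many constant functions.

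*Step 3: U converges.* For $Y\in\Omega$ put

$$E=\tfrac12|Y'|^2+\tfrac\mu2|Y|^2-\Phi(Y),\qquad \mathcal E(Y)=\int_{\mathbb R} e^{-|s|}E(s)\,ds .$$

By (3) and (7), $E'=-\kappa|Y'|^2$. Thus $r\mapsto\mathcal E(Y(r+\cdot))$ is strictly decreasing unless Y is constant. By Step 2, $\mathcal E$ is continuous on $\Omega$. Extend it continuously to $C(\mathbb R;\mathbb R^N)$ by Tietze's theorem, and set $\gamma(s)=\mathcal E(U(s+\cdot))$. This function is continuous, and is bounded near $-\infty$ by Lemma 1.

Suppose $\gamma$ has no limit at $-\infty$. Choose c strictly between its lower and upper limits, and different from the values of $\mathcal E$ at the constants in $\Omega$. For all sufficiently negative s with $\gamma(s)=c$,

$$\gamma(s-1)>c,\qquad \gamma<c\ \text{ on }[s+1,s+2]. \tag{8}$$

Otherwise a limit of the corresponding shifts would be a nonconstant member of $\Omega$ violating strict decrease.

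The level c is attained at arbitrarily negative times. We can therefore take such a time s for which the first time $s'\ge s+1$ at level c also satisfies (8). Then $s'>s+2$ and $\gamma<c$ on $[s+1,s')$. This contradicts $\gamma(s'-1)>c$.

So $\gamma$ converges, and $\mathcal E$ is constant on $\Omega$. Consequently $\Omega$ consists of constants. The bounded continuous function U then has finitely many limit points at $-\infty$, and hence exactly one. □

**Exclusion of flat remainders:** An expansion alone does not rule out infinitely many switches hidden in the remainder. The second application of Lemma 1 does so.

**Lemma 3:** A flat solution y of (5) vanishes on some interval $[0,\varepsilon]$.

**Proof:** Suppose not. Work on an interval $(0,\varepsilon]$ where $|y|\le1$. For each positive integer k, let

$$\Gamma_k=\max_t\frac{|y(t)|^{1/k}}t$$

be attained at $t_k$, and put $\rho_k=|y(t_k)|$. The maximum exists by flatness. Since y is nonzero at arbitrarily small times, $\Gamma_k\to\infty$. Hence $t_k\le1/\Gamma_k\to0$.

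Evaluation at $t_k$ gives $\Gamma_{k-1}\ge\Gamma_k\rho_k^{1/(k(k-1))}$. If $\rho_k\ge k^{-4}$ for all large k, then

$$\ln\Gamma_k-\ln\Gamma_{k-1}\le\frac{4\ln k}{k(k-1)},$$

and $\Gamma_k$ is bounded. We may thus pass to a subsequence with $\rho_k<k^{-4}$.

For $|s|\le k/2$ put $t=t_k(1+s/k)$ and $Y_k(s)=y(t)/\rho_k$. Then $|Y_k(0)|=1$ and $|Y_k(s)|\le(1+s/k)^k\le e^s$. Equation (6) holds with $\kappa=\mu=0$, $D_k=0$, $B_k(s)=B(t)$ and $W^k_s(Y)=(t_k/k\rho_k)^2W_t(\rho_kY)$. The pieces are

$$\Big(\Pi_S,\ \frac{p_S}{\rho_k},\ \frac{t_k^2f_S}{k^2\rho_k}\Big).$$

They satisfy (ii), since $d/ds=(t_k/k)\,d/dt$. Both $1/\rho_k$ and $t_k^2/(k^2\rho_k)\ge t_k^2\rho_k^{-1/2}$ grow faster than every power of $1/t_k$. So a piece escapes unless $p_S$ and $f_S$ vanish identically.

Lemma 1 now gives a limit with $Y''=0$, $|Y(0)|=1$ and $|Y(s)|\le e^s$ on $\mathbb R$. No affine function has these properties. □

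**Proof of Theorem 2:** Start with the first degree Taylor polynomial of z, whose remainder is $O(t^2)$. Apply Lemma 2 repeatedly, each time taking $z_0$ to be the polynomial found so far. This gives z an asymptotic power series as $t\downarrow0$. We next show that the series converges.

Let S be the set of sensors active at arbitrarily small positive times. No other sensor is active for small $t>0$. For $j,l\in S$, the function $\langle z,a_j-a_l\rangle$ has an asymptotic power series. It is nonnegative at some arbitrarily small times and nonpositive at others, so it is flat.

The projector onto the span of these differences $a_j(t)-a_l(t)$ extends analytically from $t>0$ to 0, as above. Apply it to a basis of its range at 0. This gives an analytic matrix $\Theta(t)$, of full column rank at 0, whose columns span the differences for small $t>0$. The columns are meromorphic combinations of the differences, so $\eta=\Theta^Tz$ is flat. As $\ddot\eta$ is bounded,

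$$|\dot\eta(t)|\le\frac{|\eta(t+\delta)|+|\eta(t)|}{\delta}+C\delta .$$

Taking $\delta=t^n$ shows that $\dot\eta$ is flat too.

Fix $l\in S$, and write $v=a_l+\Theta\zeta$ and $Q=\Lambda'(\dot z)^{-1}$. By (4),

$$\ddot z=Q(a_l+\Theta\zeta),\qquad \ddot\eta=\ddot\Theta^Tz+2\dot\Theta^T\dot z+\Theta^TQa_l+\Theta^TQ\Theta\,\zeta .$$

The matrix $\Theta^TQ\Theta$ is positive definite, so $\zeta$ can be eliminated. For $\xi=(t,z,\dot z)$ we obtain

$$\dot\xi=\mathcal F(\xi)+\mathcal G(\xi)\ddot\eta$$

with $\mathcal F$ and $\mathcal G$ analytic. The last term is absent if the span is zero.

Since $\mathcal G(\xi(t))$ is Lipschitz, integration by parts shows that $\int_0^t\mathcal G(\xi)\ddot\eta$ is flat. Let $\xi_0=(t,z_0,\dot z_0)$ be the analytic solution of $\dot\xi_0=\mathcal F(\xi_0)$ with $\xi_0(0)=\xi(0)$. By Gronwall's inequality $z-z_0$ is flat. By Lemma 3, $z=z_0$ on some $[0,\varepsilon]$.

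It follows that v is analytic there, after modification on a null set, and that the active set is constant for small $t>0$. By Carathéodory's theorem, some fixed set of active sensors is affinely independent and contains $v(t)$ in its convex hull along a sequence $t\downarrow0$. By analyticity, it is affinely independent and contains $v(t)$ in its affine hull for all small $t>0$.

The barycentric coordinates of v are meromorphic at 0, so each has a fixed sign for small $t>0$. They are therefore nonnegative, hence bounded, hence analytic at 0. Use them as u. Each is identically zero or positive for small $t>0$. There are at most N of them, because the active sensors lie in a hyperplane normal to $z\neq0$.

This proves (a)–(c) on each side of every time in $[0,T]$. Compactness gives a finite partition. □

**Conclusion:** Switch times need never accumulate, whether the sensors are primary or secondary. In particular, Theorem 2 covers every stationary problem.

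## IV. The Myopic Rule for Stationary Sensors

In this section the sensors are stationary. Write $G(q)=\partial h(q)$ for the face of P that maximizes $\langle q,\cdot\rangle$, and let $\circ$ denote the componentwise product.

**Definition:** A schedule is *myopic* if $v(t)\in G(q(t))$ a.e.

This is rule (104) of [1]. Myopic schedules exist, since the differential inclusion has a bounded, upper semicontinuous right side with compact convex values.

**Definition:** For a face G and $q>0$, let $\nu_G(q)$ minimize $\sum_iq_iv_i^2$ over the affine hull of G. The sensor set is *balanced* if $\nu_{G(q)}(q)\in G(q)$ for every $q>0$.

Equivalently, $\nu_G(q)$ is the point of the affine hull with

$$\langle q\circ\nu_G(q),a-a'\rangle=0\qquad(a,a'\in G). \tag{9}$$

Since $\dot q=-q\circ v$, it is the rate that keeps the sensors of G tied. On an edge, $\nu_G(q)\in G$ is the stationary form of conditions (73)–(74) of [1]. Balance imposes it on higher dimensional faces as well.

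**Theorem 3:** For a stationary sensor set the following are equivalent. Statements (a)–(c) are each required for all $w>0$ and all T.

a) Optimal schedules use, a.e., only sensors maximizing $\langle q(T),a_j\rangle$.

b) The optimal trajectory minimizes $V(t)$ simultaneously at every $t\le T$.

c) Optimal schedules are myopic.

d) The sensor set is balanced.

**Proof:** The states reachable at time t form $tP$. Let $V_*(t)$ be the minimum of $\sum_iw_ie^{-x_i}$ on this set. The minimizer is unique, and the first order condition gives

$$V(t)=V_*(t)\iff x(t)/t\in G(q(t))\iff v(s)\in G(q(t))\text{ for a.e. }s<t. \tag{10}$$

(a)⇒(b). Let $J_*(T)$ be the optimal cost. By (10), the optimal schedule for horizon T ends with $V(T)=V_*(T)$. Continuing it arbitrarily gives $J_*(T+\delta)\le J_*(T)+\delta V_*(T)$. Riemann sums yield $J_*(T)\le\int_0^TV_*$. Since $V\ge V_*$ and both are continuous, (b) follows.

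(b)⇒(c). For a.e. s, (10) gives $v(s)\in G(q(t))$ for all rational $t\in(s,T)$. Let $t\downarrow s$.

(c)⇒(a). By (2), (3) and (c), $\frac d{dt}h(z)=-\langle q,v\rangle=-h(q)$. Hence for a.e. t,

$$\int_t^T\big[h(q(s))-\langle q(s),v(t)\rangle\big]ds=h(z(t))-\langle z(t),v(t)\rangle=0 .$$

The integrand is continuous and nonnegative, so it vanishes at $s=T$.

(b)⇒(d). Given $q^0>0$, choose $v^0$ in the relative interior of $G=G(q^0)$, and set $w_i=q^0_ie^{v^0_i}$. Solve $\dot x=\nu_G(q)$ near $t=1$ with $x(1)=v^0$. For t near 1, (9) gives $G(q(t))=G$. Also $x(t)/t$ lies in the affine hull of G and near $v^0$, so it lies in G. Thus $x(t)$ is the minimizer on $tP$. By (b) with $T=2$, this curve is part of the optimal trajectory. Therefore $\nu_G(q^0)=\dot x(1)\in P\cap\operatorname{aff}G=G$.

(d)⇒(b). Start with $G=G(w)$ and follow $\dot x=\nu_G(q)$ until a sensor outside G joins the tie. Until then, $G(q)=G$ by (9), so the motion is admissible by (d). Replace G by the new, larger face and repeat. There are at most M stages. The last condition in (10) holds at every time, so this schedule attains $V_*$ throughout and is optimal. □

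**Corollary 3A:** For a balanced stationary set, the optimal trajectory has at most M stages. In each stage $v=\nu_G(q)$ for one face G, and these faces increase with time.

**Proof:** This is the trajectory just constructed. □

**Unbalanced sensors:** Without balance, the myopic rule still has a guarantee that is independent of M, N, w and T. It holds even against a competitor who chooses a different schedule for each time t.

**Theorem 4:** For any stationary sensors, every myopic schedule satisfies

$$J\le e^{17/28}\int_0^TV_*(t)\,dt\le e^{17/28}J_*(T).$$

**Proof:** Put $\lambda=h(q)=-\dot V\ge0$. By (3), $\dot\lambda=-\sum_iq_iv_i^2$.

Let $\mathsf E$ be expectation over $(i,t)$ under the probability measure $q_i(t)\,dt/J$. Regard $X=x_i(t)$ and $\theta=tv_i(t)$ as random variables, and set $b=TV(T)/J$. Integration by parts gives

$$\mathsf E\theta=\frac1J\int_0^Tt\lambda\,dt=1-b,\qquad \mathsf E\theta^2=-\frac1J\int_0^Tt^2\dot\lambda\,dt\le2\,\mathsf E\theta. \tag{11}$$

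Let $\phi(X)=1-\frac47e^{-X}$. Integrate the derivative of $t\sum_iq_i\phi(x_i)$ and use $\phi\le1$ to get

$$\mathsf E\big[\phi+\theta(\phi'-\phi)\big]\le b. \tag{12}$$

Minimizing a quadratic in $\theta$ shows that, for $X\ge0$,

$$X+\tfrac17(\theta^2-2\theta)+\phi+\theta(\phi'-\phi)\ \ge\ \tfrac{11}{28}+X-\tfrac{16}7(1-e^{-X})^2\ \ge\ \tfrac{11}{28}.$$

For the last step, $(1-e^{-X})^2/X$ is largest at the positive root of $e^X=1+2X$. That root exceeds $6/5$, and the value there is $4X/(1+2X)^2<0.42<7/16$.

Taking expectations and using (11) and (12) gives $\mathsf EX\ge11/28-b$.

Now let $x^*(t)\in tP$ attain $V_*(t)$, and put $X^*=x_i^*(t)$. Since $\langle q(t),x^*(t)\rangle\le t\lambda(t)$, we have $\mathsf EX^*\le1-b$. By Jensen's inequality,

$$\frac1J\int_0^TV_*\,dt=\mathsf E\,e^{X-X^*}\ge e^{11/28-1}. \qquad\square$$

## V. Examples

Any nonnegative coefficients $a_{ij}$ arise from a testing problem. Let term i compare a hypothesis $H_i$ with a common reference hypothesis. Let sensor j observe, in unit white Gaussian noise, the level $\sqrt{8a_{ij}}$ under $H_i$ and the level 0 under the reference.

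**Smooth sensors:** Take $N=1$, $a_1=2$ and $a_2=2+e^{-1/t}\sin(1/t)$. By (2), an optimal schedule uses the sensor with the larger coefficient. It switches infinitely often, so analyticity in Theorem 2 cannot be weakened to $C^\infty$.

**Primary sensors that are not balanced:** Fix $n\ge2$ and $1/n<c<1/(n-1)$. With unit vectors $e_0,\dots,e_n$, let

$$a_0=e_0,\qquad a_j=ce_0+e_j\quad(1\le j\le n).$$

Each sensor is the unique best one for its own term, so none is superfluous. For all j and l we have $a_j\circ(a_j-a_l)\ge a_j-a_l$ componentwise. This is the test (75)–(76) of [1] with $\gamma=1$, so every sensor is primary.

Consider a face $G=G(q)$. If G omits $a_0$, then the $q_j$ of its sensors are equal, and $\nu_G(q)$ is its centroid. Suppose instead that G is spanned by $a_0$ and a set S of k other sensors. The point

$$\frac{(1-kc)a_0+\sum_{j\in S}a_j}{1+k-kc}$$

has equal entries on $\{0\}\cup S$. Since the sensors are tied, it satisfies (9) and equals $\nu_G(q)$. It lies in G exactly when $k<n$. The case $k=n$ occurs at $q=(1,1-c,\dots,1-c)$.

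Hence every proper subset of these sensors is balanced, but the full set is not. Balance cannot be certified by checking it on subsets of any fixed size.

**An explicit failure:** In this family take $n=2$, $c=3/4$, $w=(\omega,1,1)$ and $T=4$. The vectors $a_j$ are independent, so the optimal schedule is unique, and $u_1=u_2$ by symmetry. For the schedule $u=(0,\frac12,\frac12)$,

$$\langle z(t),a_0-a_1\rangle=\int_t^4\Big(\frac\omega4e^{-3s/4}-e^{-s/2}\Big)ds. \tag{13}$$

At $t=0$ this equals $\frac\omega3(1-e^{-3})-2(1-e^{-2})$.

For $\omega=5$ that value is negative. The integrand changes sign once, from positive to negative, so (13) is negative for all $t<4$. By Theorem 1 this schedule is optimal. It never uses sensor 0, although the myopic rule strictly prefers sensor 0 at the start.

For $\omega=6$ the value is positive, so this schedule is not optimal, and the optimal one uses sensor 0. Every symmetric schedule has $q_0(4)/q_1(4)\le6/e<4$, so sensor 0 does not maximize $\langle q(4),a_j\rangle$. This contradicts [1, Theorem 10]. The argument there tests the boundary between two sensors under those two sensors only, while a mixture involving a third can cross it.

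## VI. Summary and Future Directions

For the open loop problem (1) we have shown that:

a) analytic sensors always admit an optimal schedule with finitely many analytic phases;

b) for stationary sensors, balance is the exact condition for the myopic rule to be optimal for all weights and horizons;

c) for stationary sensors, the myopic rule always costs less than 1.84 times the optimum.

Three questions remain open here. The proof of Theorem 2 gives no bound on the number of phases. We do not know the best constant in Theorem 4. Finally, none of these results compares a schedule with policies that react to the observations.

## APPENDIX A: PROOF OF LEMMA 1

We use standard facts about resolvents and Moreau envelopes [14]. The passage to the limit follows the usual approach to graph convergence of subdifferentials, due to Attouch [14, Chapter 12].

**Bounds:** The resolvent $R^m_{s,\tau}=(I+\tau\partial W^m_s)^{-1}$ is nonexpansive, and is continuous in s. By (ii), for each s and $\xi$ there is an S with

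$$R^m_{s,\tau}\xi=p^m_S+\Pi^m_S\xi-\tau f^m_S. \tag{A-1}$$

A continuous selection from finitely many $C^1$ curves is locally Lipschitz. Its speed at s is bounded by the largest speed among the curves that agree with it at s.

Apply this to $r(s)=R^m_{s,\tau}0$. Since $p^m_S\perp f^m_S$, we get $|r'|\le2C|r|$. On a compact interval K it follows that

$$\varrho:=\max_K|r|\le C_1\min_K|r|,$$

with $C_1$ independent of $\tau$ and of large m. Since $-r/\tau\in\partial W^m_s(r)$, monotonicity gives

$$\frac{|r|^2-|Y_m|^2}{2\tau}\le\frac{\langle r,r-Y_m\rangle}\tau\le\langle F_m,Y_m-r\rangle .$$

Multiply by $\psi^2$, where $\psi\not\equiv0$ is smooth and supported in K. Integrate the term $(B_mY_m')'$ by parts. Using (i), $|r'|\le2C\varrho$ and Young's inequality, we obtain for large m

$$\frac12\int\psi^2|Y_m'|^2+\frac1{2\tau}\int\psi^2|r|^2\le C_2\Big(1+\varrho^2+\frac1\tau\Big),$$

with $C_2$ independent of m and $\tau$. For one sufficiently small fixed $\tau$, the second term on the left absorbs $C_2\varrho^2$. So $\varrho$ is bounded, and $Y_m$ is bounded in $H^1_{\rm loc}$. Pass to a subsequence converging to Y locally uniformly and weakly in $H^1_{\rm loc}$.

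**The limit potential:** The graph of $\partial W^m_s$ contains the bounded pair $(r,-r/\tau)$ just found. By nonexpansiveness, the resolvents for any fixed parameter $\tau$ are then bounded for bounded $(s,\xi)$. For large m, an escaping piece cannot satisfy (A-1) there. Hence the Lipschitz constant of $R^m_{s,\tau}\xi$ in s tends to zero, uniformly on bounded sets.

By the Arzelà–Ascoli theorem we may assume $R^m_{0,1}\to R$ locally uniformly. The pairs $(R\xi,\xi-R\xi)$ form a cyclically monotone graph, which is maximal monotone by Minty's theorem. By Rockafellar's theorem it is $\partial\Phi$ for a closed proper convex $\Phi$.

Each pair in this graph is a limit of pairs in the graphs of $\partial W^m_0$. Therefore the limit pieces cover it. Nonexpansiveness also gives $R^m_{s,\tau}\to R_\tau:=(I+\tau\partial\Phi)^{-1}$ locally uniformly, for every $\tau>0$.

Let $e^m_{s,\tau}(\xi)=\min_Z\{W^m_s(Z)+|Z-\xi|^2/(2\tau)\}$, and define $e_\tau$ from $\Phi$ in the same way. Their gradients are $(I-R^m_{s,\tau})/\tau$ and $(I-R_\tau)/\tau$. Thus differences of values of $e^m_{s,\tau}$ converge locally uniformly to those of $e_\tau$.

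**The limit inequality:** Let $X\in H^1_{\rm loc}$ with $\Phi(X)\in L^1_{\rm loc}$, and put $Z_m(s)=R^m_{s,\tau}X(s)$. Then $Z_m\to R_\tau X$ locally uniformly, $|Z_m'|\le|X'|+o(1)$, and

$$\langle F_m,Z_m-Y_m\rangle\le W^m_s(Z_m)-W^m_s(Y_m)\le e^m_{s,\tau}(X)-e^m_{s,\tau}(Y_m).$$

Multiply by a smooth compactly supported $\chi\ge0$ and integrate by parts. Replacing $B_m$ by I costs $o(1)$. The only product of two weakly convergent factors is then

$$\int\chi\langle Y_m',Y_m'-Z_m'\rangle\ge\frac12\int\chi\big(|Y_m'|^2+|Y_m'-Z_m'|^2-|X'|^2\big)-o(1),$$

and the integral on the right is weakly lower semicontinuous.

Let $m\to\infty$ and then $\tau\downarrow0$. In the second limit, $R_\tau X\to X$ locally uniformly and weakly in $H^1_{\rm loc}$, and $e_\tau\uparrow\Phi$. With $g=\kappa Y'+\mu Y$, lower semicontinuity and monotone convergence give

$$\int\Big[\big\langle Y',(\chi(Y-X))'\big\rangle-\chi\langle g,Y-X\rangle+\chi\Phi(Y)\Big]\le\int\chi\Phi(X). \tag{A-2}$$

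A constant X in the domain of $\Phi$ shows that $\Phi(Y)\in L^1_{\rm loc}$.

**Regularity:** Take $X=Y(\cdot+\delta)$ in (A-2). Shifts of Y also satisfy (A-2), so we may add the inequality with the two functions exchanged. For $\Delta=Y(\cdot+\delta)-Y$ the result is

$$\int\langle\Delta',(\chi\Delta)'\rangle\le\int\chi\langle\kappa\Delta'+\mu\Delta,\Delta\rangle .$$

With $\chi=\psi^2$, this gives $\|\psi\Delta'\|_{L^2}\le C_3\|\Delta\|_{L^2(K)}=O(\delta)$. Hence $Y\in H^2_{\rm loc}$. Integrating (A-2) by parts with constant X, and localizing at Lebesgue points, yields $F:=Y''+g\in\partial\Phi(Y)$ a.e.

At almost every s, some surviving piece therefore has $(I-\bar\Pi_S)Y=\bar p_S$ and $\bar\Pi_SF=\bar f_S$. The first two derivatives of $(I-\bar\Pi_S)Y$ vanish a.e. on the set where it equals $\bar p_S$. On that set $(I-\bar\Pi_S)F=\mu\bar p_S$ a.e. So $F=\mu\bar p_S+\bar f_S$, which is (7). □

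## References

1. R. R. Tenney, "Optimal Sensor Scheduling for Multiple Hypothesis Testing", Report LIDS-P-1179, M.I.T., 1981.
2. A. T. Fuller, "Relay Control Systems Optimized for Various Performance Criteria", Proc. First IFAC Congress, Moscow, 1960.
3. M. I. Zelikin, L. V. Lokutsievskiy and R. Hildebrand, "Typicalness of Chaotic Fractal Behaviour of Integral Vortexes in Hamiltonian Systems with Discontinuous Right Hand Side", arXiv:1506.02320.
4. F. Boarotto and M. Sigalotti, "Time-Optimal Trajectories of Generic Control-Affine Systems Have at Worst Iterated Fuller Singularities", arXiv:1705.10055.
5. L. V. Lokutsievskii, "Singular Regimes in Controlled Systems with Multidimensional Control in a Polyhedron", Izvestiya: Mathematics, Vol. 78, 2014.
6. L. D. Stone, *Theory of Optimal Search*, Academic Press, 1975.
7. A. Liang, X. Mu and V. Syrgkanis, "Dynamically Aggregating Diverse Information", Econometrica, Vol. 90, 2022.
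8. B. Efron, T. Hastie, I. Johnstone and R. Tibshirani, "Least Angle Regression", Annals of Statistics, Vol. 32, 2004.
9. A. González-Sanz, M. Nutz and A. Riveros Valdevenito, "Monotonicity in Quadratically Regularized Linear Programs", arXiv preprint, 2024.
10. U. Feige, L. Lovász and P. Tetali, "Approximating Min Sum Set Cover", Algorithmica, Vol. 40, 2004.
11. M. Streeter and D. Golovin, "An Online Algorithm for Maximizing Submodular Functions", Proc. NIPS, 2008.
12. G. S. Weiss, "A Homogeneity Improvement Approach to the Obstacle Problem", Inventiones Math., Vol. 138, 1999.
13. M. Benaïm, "Dynamics of Stochastic Approximation Algorithms", Séminaire de Probabilités XXXIII, Springer, 1999.
14. R. T. Rockafellar and R. J-B. Wets, *Variational Analysis*, Springer, 1998.
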